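# An adaptive penalty update can make a nonmonotone trust-region method exponentially slower to leave saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract:** The trust-region algorithm NTRAI of El-Sobky, Abo-Elnaga and Ashry doubles its penalty parameter when the predicted reduction is small, and never lowers it. We prove that this rule can greatly delay the arrival at a minimizer. Our problems have a convex quadratic objective and one regular equality constraint. The algorithm starts with penalty parameter 1 and uses the exact objective Hessian, dogleg or exact steps, and averaging weights with bounded memory. First, in two variables, a start at offset $\delta$ from a strict saddle point needs $\Omega(\delta^{-\alpha})$ iterations to escape, for an explicit $\alpha\in(0,1/3)$. This order is exact when the weights are at most $1/3$. Second, on an explicit analytic problem in $n+1$ variables, every start in a certain box needs a number of iterations that is doubly exponential in $n$. For $n\ge15$, the expected number from a uniform start in that box is infinite. Finally, a variant that may halve the parameter needs only $O(\log(1/\delta))$ iterations on the first problem, and an expected $O(3^n\log n)$ on the second.

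**Keywords:** penalty method; nonmonotone trust region; strict saddle point; lower bound; iteration complexity

**Mathematics Subject Classification:** 65K05, 90C26, 90C30, 90C60

## 1. Introduction

We study the problem

$$
\text{minimize } f(x)\quad\text{subject to } P(x)=0, \tag{1.1}
$$

where $f,P:\mathbb R^{n+1}\to\mathbb R$ are smooth, together with its penalty function

$$
\phi(x;\rho)=f(x)+\frac\rho2P(x)^2 .
$$

El-Sobky, Abo-Elnaga and Ashry [1] proposed the NTRAI algorithm for a class of problems that contains (1.1). It takes trust-region steps on $\phi$ and tests them against the weighted average of Zhang and Hager [2], as in [3]. It updates $\rho$ by a scheme of Yuan [4]. The theory in [1] concerns first-order conditions and gives no rate. We ask how fast the algorithm can be guaranteed to reach a minimizer.

Complexity bounds for other quadratic penalty methods are given in [5, 6]. Their bounds for approximate Karush–Kuhn–Tucker (KKT) points do not answer this question, because a saddle point is a KKT point. For Riemannian trust-region methods on strict saddle functions, the authors of [7] obtained bounds that depend at most logarithmically on the tolerances.

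Gradient descent with a small constant step avoids strict saddle points from almost every start [8]. Near a nondegenerate saddle, an unstable component of size $\delta$ grows to a fixed size in $O(\log(1/\delta))$ steps. Du et al. [9] arranged saddle points in a chain and showed that the total time can be exponential in the dimension.

Slow progress in narrow curved valleys is also well known. Jarre [10] proved a lower bound for descent paths in such a valley. Brooks [11] observed Levenberg–Marquardt iteration counts that grow roughly like the cube root of the weight on the stiff squared residual. In those works the narrow valley is part of the problem.

In our examples the algorithm creates the valley itself. While the iterates are close to a saddle point, $\rho$ doubles every second iteration. After $T$ such iterations $\rho$ is of order $2^{T/2}$, and the remaining journey needs at least of order $\rho^{1/3}\approx2^{T/6}$ iterations. Under the assumptions of Section 3.1, this gives three results.

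- One saddle point costs polynomially many iterations in $1/\delta$. We find the exact exponent for weights at most $1/3$ (Theorem 4.1).
- A chain of saddle points costs doubly exponentially many iterations in the dimension (Theorem 4.2). The expected cost can be infinite on a fixed problem (Corollary 4.3).
- On our class of problems, allowing $\rho$ to be halved removes the extra exponential (Lemma 3.5).

The idea of a chain is from [9], and penalty parameters that may decrease go back at least to [12]. To our knowledge, the slowdown caused by the penalty update has not been proved before. We use none of the theorems of [1].

Section 2 describes the algorithm and the problems. Section 3 analyzes the iterations, Section 4 proves the lower bounds, and Section 5 concludes.

All norms are Euclidean. Unless stated otherwise, $c,K>0$ and the constants in $O(\cdot)$ are absolute, and they may change from line to line. We write $a\asymp b$ if $ca\le b\le Ka$.

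## 2. The algorithm and the problems

### 2.1. NTRAI for one equality constraint

For (1.1), the active-set matrix, the scaling matrix and the damping parameter of [1] are trivial. The predicted reduction at $x$ is

$$
Pred(d)=-\nabla\phi(x;\rho)^Td-\tfrac12d^TBd,\qquad B=\nabla^2f(x)+\rho\nabla P(x)\nabla P(x)^T,
$$

and the actual reduction is $Ared(d)=\phi(x;\rho)-\phi(x+d;\rho)$.

In our problems $B$ is positive definite. Let $d^N=-B^{-1}\nabla\phi$ be the Newton step, and let $d^c$ maximize $Pred$ along $-\nabla\phi$. The *trial step* for a radius $\Delta$ is $d^N$ if $\|d^N\|\le\Delta$. Otherwise it is either of the following steps of norm $\Delta$:

- the dogleg step, which lies on the polygonal path through $0,d^c,d^N$;
- the exact maximizer of $Pred$ over $\|d\|\le\Delta$.

The last line of [1, Algorithm 2.1] prints the sum of the Newton and Cauchy steps, which violates the trust-region constraint. We use the usual dogleg step, which the text of [1] describes.

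The threshold $1/4$ and the reduction factor $1/2$ below are the values used in [1, Section 4].

**Algorithm 2.1.** *NTRAI.*

**Step 0.** Choose $x_0$ and weights $\eta_k\in[0,1]$. Set $\rho_0=Q_0=1$, $C_0=\phi(x_0;1)$ and $k=0$.

**Step 1.** Take a radius $\Delta\ge\Delta_{\min}$.

**Step 2.** Compute a trial step $d$. If $C_k-\phi(x_k+d;\rho_k)<\frac14Pred(d)$, reject it, set $\Delta=\|d\|/2$ and repeat Step 2.

**Step 3.** Set $x_{k+1}=x_k+d$, $Pred_k=Pred(d)$ and $a_k=\|\nabla P(x_k)P(x_k)\|$. If $Pred_k<a_k\min\{a_k,\Delta\}$, set $\rho_{k+1}=2\rho_k$. Otherwise set $\rho_{k+1}=\rho_k$.

**Step 4.** Set $Q_{k+1}=\eta_kQ_k+1$ and

$$
C_{k+1}=C_k+\frac{\phi(x_{k+1};\rho_{k+1})-C_k}{Q_{k+1}} .
$$

Increase $k$ and go to Step 1.

Step 1 covers the radius update of [1]. We omit the stopping tests, since stopping cannot make the iterates reach a given set sooner. In [1] a step with $Pred\le0$ is also rejected. This requires $\nabla\phi=0$, which does not occur before the escape times studied below.

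For comparison we use the following variant.

**Algorithm 2.2.** *NTRAI with halving.* Proceed as in Algorithm 2.1, with one change. If a step is rejected while $\rho_k>1$, keep $\Delta$, halve $\rho_k$, reset $C_k=\phi(x_k;\rho_k)$, and repeat Step 2.

### 2.2. A class of problems

Write $x=(z,w)\in\mathbb R^n\times\mathbb R$. Given $F:\mathbb R^n\to\mathbb R$ with $\|\nabla^2F\|\le1/4$, consider

$$
\text{minimize } f=\tfrac12\|z\|^2-w\quad\text{subject to } P=w-\tfrac12\|z\|^2+F(z)=0. \tag{2.1}
$$

Here $f=F-P$, and $\|\nabla P\|\ge1$ everywhere. The KKT points are the feasible points with $\nabla F(z)=0$. Their multiplier is 1, and the Hessian of the Lagrangian is $\operatorname{diag}(\nabla^2F,0)$. We call a KKT point a *strict saddle* if $\nabla^2F$ has a negative eigenvalue there.

For a step $d=(s,t)$, put

$$
g=\nabla F(z),\qquad A=z-g,\qquad e=P(x)-\frac1\rho,\qquad y=e+t-A^Ts,
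$$

$$
D=D(s)=\tfrac12\|s\|^2-\big(F(z+s)-F(z)-g^Ts\big).
$$

Then $\nabla P=(-A,1)$, $\nabla\phi=(g-\rho eA,\rho e)$, and $\phi=F+\frac\rho2e^2-\frac1{2\rho}$. Direct substitution gives

$$
Pred(d)=\tfrac12\|g\|^2-\tfrac12\|s+g\|^2+\tfrac\rho2(e^2-y^2), \tag{2.2}
$$

$$
P(x+d)=\tfrac1\rho+y-D,\qquad \tfrac38\|s\|^2\le D\le\tfrac58\|s\|^2, \tag{2.3}
$$

$$
Ared(d)=Pred(d)+D+\rho yD-\tfrac\rho2D^2 . \tag{2.4}
$$

By (2.2), the Newton step has $s=-g$ and $y=0$. In the variable $z$ it is therefore a gradient step on $F$, whatever the value of $\rho$.

## 3. Analysis of the iterations

We first describe one iteration. We then study Algorithm 2.1, in which $\rho_k$ can only increase, and Algorithm 2.2, in which it may decrease.

### 3.1. Assumptions

Fix a sufficiently small absolute constant $\varepsilon>0$. The following assumptions hold in the rest of the paper.

**[As1]** $F\in C^2(\mathbb R^n)$, $F(0)=0$, $\nabla F(0)=0$ and $\|\nabla^2F\|\le1/4$.

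**[As2]** $\|z_0\|\le\varepsilon$ and $|w_0|\le1/2$.

**[As3]** $Q_k\le\bar Q<\infty$ for all $k$, and $\Delta_{\min}\ge4$.

The weight recursion (1.2) of [1] gives $\bar Q=4$ for every $\eta_0\in[0,1]$.

The condition on $\Delta_{\min}$ only fixes a unit of length. Replacing $f,P$ by $\ell^2f(x/\ell),\ \ell P(x/\ell)$, and multiplying $x_0$ and all radii by $\ell$, multiplies all iterates by $\ell$. Our examples can thus be scaled to any $\Delta_{\min}>0$.

Call $k$ *admissible* if $x_k$ is generated and $\|z_j\|\le\varepsilon$ for all $j\le k$. At such an index, $\|g_k\|\le\varepsilon/4$ and $\|A_k\|\le2\varepsilon$.

### 3.2. Required lemmas

**Lemma 3.1.** *Let $\|z\|\le\varepsilon$ and $\rho\ge1$. Every trial step satisfies*

$$
s=-\beta g+\sigma A\quad\text{with }0\le\beta\le2,\quad|\sigma|\le\|d\|. \tag{3.1}
$$

*If its radius satisfies $\Delta\ge|e|$, then*

$$
Pred(d)\ge\tfrac14\max\{\|g\|\|d\|,\rho e^2\},\qquad
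\rho y^2\le\rho e^2+2\|g\|\|d\|\le12\,Pred(d). \tag{3.2}
$$

*Proof.* Since $d^TBd=\|s\|^2+\rho(t-A^Ts)^2$, the eigenvalues of $B$ lie in $[1/2,2\rho]$.

An exact step has a multiplier $\nu\ge0$ with $g+s-\rho yA+\nu s=0$ and $\rho y+\nu t=0$. Hence $s=-(g+\nu tA)/(1+\nu)$, which gives (3.1).

A dogleg step is $d=\lambda_1d^c+\lambda_2d^N$ with $\lambda_1,\lambda_2\ge0$ and $\lambda_1+\lambda_2\le1$. Here $d^c=-\kappa\nabla\phi$ with $0\le\kappa\le2$. Thus $\beta=\lambda_1\kappa+\lambda_2\le2$ and $\sigma=\lambda_1\kappa\rho e$. Since $(d^c)^Td^N\ge0$, we have $|\sigma|\le\|\lambda_1d^c\|\le\|d\|$.

The exact step has the same norm as the dogleg step and at least the same predicted reduction. It therefore suffices to prove the first part of (3.2) for the dogleg step. We have $\|\nabla\phi\|\ge\max\{\|g\|/2,\rho|e|\}$ and

$$
\|d^N\|^2=(1+O(\varepsilon))(\|g\|^2+e^2). \tag{3.3}
$$

It follows that

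$$
Pred(d^c)=\tfrac12\|\nabla\phi\|\|d^c\|\ge\tfrac14\|g\|\|d^c\|,\qquad Pred(d^N)\ge\tfrac14\|g\|\|d^N\|.
$$

Concavity of $Pred$ gives $Pred(d)\ge\frac14\|g\|\|d\|$. The Cauchy decrease bound [13, Lemma 4.3] gives

$$
Pred(d)\ge\tfrac12\|\nabla\phi\|\min\{\Delta,\|\nabla\phi\|/\|B\|\}\ge\tfrac14\rho e^2 .
$$

The second part of (3.2) follows from the first part and (2.2). □

**Lemma 3.2.** *Let $k$ be admissible for Algorithm 2.1. Then $|e_k|\le2$, the first trial step is $d^N$, and one of the following holds.*

**(N)** *The Newton step is accepted. If $\rho$ is then doubled,*

$$
\rho_k\|g_k\|\le3,\qquad0<P(x_{k+1})\le\frac1{\rho_k},\qquad e_{k+1}=\frac{1+O(\varepsilon)}{\rho_{k+1}}. \tag{3.4}
$$

**(S)** *We have $\rho_k\|g_k\|^2>2$, a shorter step is accepted, and $\rho_{k+1}=\rho_k$.*

**(F)** *All trial steps are rejected. This case does not occur if all weights are at most $1/3$.*

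*In cases (N) and (S), the accepted step satisfies (3.2) and*

$$
s_k=-\beta_kg_k+\sigma_kA_k,\qquad
c\min\{1,(\rho_k\|g_k\|^2)^{-1/3}\}\le\beta_k\le2,\qquad
|\sigma_k|\le2\beta_k\|g_k\|. \tag{3.5}
$$

*Proof.* We use induction on $k$ and drop the index. By [As2], $|e_0|\le2$. If $|e|\le2$, then $\|d^N\|\le4$ and $a\le4$, so the first trial step is $d^N$. Also,

$$
a^2\le3(e^2+\rho^{-2}). \tag{3.6}
$$

*i) The Newton step is accepted.* Then (3.5) holds with $\beta=1$ and $\sigma=0$. The parameter is doubled exactly when

$$
\tfrac12\|g\|^2+\tfrac\rho2e^2<a^2 . \tag{3.7}
$$

For $\rho\ge6$, (3.6) and (3.7) imply $\rho\|g\|\le3$. For $\rho<6$ that bound is automatic. So doubling implies $\rho D=O(\varepsilon)$, and (2.3) gives (3.4). Without doubling, $e_{k+1}=-D$. In both cases $|e_{k+1}|\le2$.

*ii) The Newton step is rejected, and $k=0$ or $\rho_k=\rho_{k-1}$.* Here $C_k\ge\phi(x_k;\rho)$, by Steps 2 and 4. By (2.4), every rejected step satisfies

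$$
\tfrac34Pred(d)<\rho|y|D+\tfrac\rho2D^2-D. \tag{3.8}
$$

For the Newton step this forces $\rho D>2$, and hence $\rho\|g\|^2>2$.

For any rejected step with $\Delta\ge|e|$, (3.2) gives

$$
\rho|y|D\le\tfrac1{48}\rho y^2+12\rho D^2\le\tfrac14Pred(d)+12\rho D^2 .
$$

With (3.8) and (2.3), this yields

$$
Pred(d)\le10\rho\|s\|^4. \tag{3.9}
$$

Applied to $d^N$, (3.9) shows that $|e|\le5\|g\|^2$. Thus $\|d^N\|\le\varepsilon$, and all later radii are below $\varepsilon$.

By (3.2) and (3.9), the radius $\Delta'=\|d\|/2$ that follows such a rejection satisfies

$$
|e|\le K\Delta'^2,\qquad\|g\|\le K\rho\Delta'^3 . \tag{3.10}
$$

In particular $\Delta'\ge|e|$, so the argument applies to the next trial step too. Since $g\ne0$, (3.10) bounds the radii from below. Some step is therefore accepted, and it satisfies (3.10) with $\Delta'=\|d\|$.

For this step, (3.2) and (3.10) give $|y|\le K\|d\|^2$. Hence $|t|\le|y|+|e|+\|A\|\|s\|=O(\varepsilon)\|d\|$. By (3.1), $\|d\|\le\beta\|g\|+O(\varepsilon)\|d\|$, so $\|d\|\le2\beta\|g\|$. Together with (3.1) and (3.10), this proves (3.5).

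Next, $\|g\|\|d\|\ge c\|g\|^{4/3}\rho^{-1/3}\ge c/\rho$. Therefore $Pred_k\ge c\rho(e^2+\rho^{-2})$. Since $\rho>2/\|g\|^2\ge\varepsilon^{-2}$, (3.6) shows that $\rho$ is not doubled. Finally, $|e_{k+1}|=|y-D|\le2$. This is case (S).

*iii) The Newton step is rejected, and $\rho_k=2\rho_{k-1}$.* The previous iteration was of type (N). By (3.4) and [As1], $e=(1+O(\varepsilon))/\rho$ and $\|g\|\le\frac54\|g_{k-1}\|\le8/\rho$.

Put $\Psi(d)=Ared(d)-\frac14Pred(d)$. A step is accepted exactly when $\Psi(d)\ge\phi(x_k;\rho)-C_k$. We show that $\Psi(d)\le\Psi(d^N)$ for every later trial step $d$.

Such a step has $\|d\|\le\|d^N\|/2=O(1/\rho)$, and $\|s\|=O(\varepsilon)$ by (3.1). Hence $\rho D(s)$ and $\rho D(-g)$ are $O(\varepsilon)$. From (2.2)–(2.4) and $yD\le y^2/4+D^2$, we get

$$
\Psi(d^N)-\Psi(d)\ge\tfrac\rho8y^2+\big(\tfrac38-O(\varepsilon)\big)\|g\|^2-\big(\tfrac58+O(\varepsilon)\big)\|s\|^2 .
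$$

If $\|g\|\ge e$, then $\|s\|^2\le(\frac12+O(\varepsilon))\|g\|^2$ by (3.3), and the right side is positive. If $\|g\|<e$, then $\|d\|\le0.72e$, so $y\ge e-\|\nabla P\|\|d\|\ge e/4$. In that case $\rho y^2\ge ce$ and $\|s\|^2=O(\varepsilon)e$, and the right side is again positive. This is case (F).

It remains to exclude iii) when all weights are at most $1/3$. Then $Q_k\le3/2$. Since $C_{k-1}\ge\phi(x_k;\rho/2)$ and $0<P(x_k)\le2/\rho$,

$$
\phi(x_k;\rho)-C_k=\Big(1-\frac1{Q_k}\Big)\big(\phi(x_k;\rho)-C_{k-1}\big)\le\frac13\cdot\frac\rho4P(x_k)^2\le\frac1{3\rho}.
$$

On the other hand, $\Psi(d^N)\ge\frac34Pred(d^N)\ge(\frac38-O(\varepsilon))/\rho$. So the Newton step is accepted. □

### 3.3. Behavior when $\rho_k$ can only increase

The next lemma gives the rate at which $\rho_k$ grows near a KKT point.

**Lemma 3.3.** *Suppose that $k+1$ is admissible for Algorithm 2.1 and that $x_{k+2}$ is generated.*

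*1) If $\rho_k\|g_k\|\le1$, then $\rho_{k+2}\ge2\rho_k$.*

*2) If $\rho_{k+1}=2\rho_k\ge16$, then $\rho_{k+2}=\rho_{k+1}$.*

*Proof.* 1) Iteration $k$ is of type (N). Suppose that it does not double $\rho=\rho_k$. Then $|e_{k+1}|\le\|g_k\|^2\le\varepsilon/\rho$ and $\|g_{k+1}\|\le5/(4\rho)$. So iteration $k+1$ is also of type (N), and

$$
Pred_{k+1}\le\frac{25}{32\rho^2}+\frac\rho2\|g_k\|^4\le\frac{25/32+\varepsilon}{\rho^2}<\frac{(1-\varepsilon)^2}{\rho^2}\le a_{k+1}^2 .
$$

By (3.7), it doubles $\rho$.

2) Put $\rho=\rho_{k+1}$. By (3.4), the left side of (3.7) at iteration $k+1$ is at least $(1-O(\varepsilon))/(2\rho)$. The right side is at most $(4+O(\varepsilon))/\rho^2$. So (3.7) fails for $\rho\ge16$. □

Once $\rho_k$ is large, all later motion is slow.

**Lemma 3.4.** *Suppose that $N-1$ is admissible for Algorithm 2.1 and that $x_N$ is generated. Then, for every $j<N$,*

$$
N-j\ge c\left(\frac{\rho_j\|z_N-z_j\|^4}{\bar Q}\right)^{1/3}. \tag{3.11}
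$$

*Proof.* Let $J_k=\phi(x_{k+1};\rho_{k+1})-\phi(x_{k+1};\rho_k)$. It is zero unless $\rho_k$ is doubled, and then $0\le J_k\le1/(2\rho_k)$ by (3.4). Hence $\sum_kJ_k\le1$. Steps 2 and 4 give

$$
C_{k+1}\le C_k-\frac{Pred_k}{4\bar Q}+J_k .
$$

For $k\le N$ we have $\|z_k\|\le2\varepsilon$, so $\phi(x_k;\rho_k)\ge F(z_k)-\frac12\ge-1$ and $C_k\ge-1$. Also $C_0=O(1)$. It follows that $\sum_{k<N}Pred_k=O(\bar Q)$.

Moreover, $\phi(x_N;\rho_N)\le C_{N-1}+J_{N-1}=O(1)$, so $\rho_Ne_N^2=O(1)$. With (3.2), we obtain

$$
\sum_{k<N}\rho_ky_k^2+\sum_{k\le N}\rho_ke_k^2=O(\bar Q).
$$

If $\rho_k$ is not doubled, (2.3) gives $\frac38\|s_k\|^2\le y_k-e_{k+1}$. If it is doubled, (3.4) gives $\rho_k\|s_k\|^4\le\|g_k\|^2\le2Pred_k$. Therefore $\sum_{k<N}\rho_k\|s_k\|^4=O(\bar Q)$.

Since $\rho_k\ge\rho_j$ for $k\ge j$, Hölder's inequality yields

$$
\|z_N-z_j\|\le(N-j)^{3/4}\,(K\bar Q/\rho_j)^{1/4}.
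$$

This is (3.11). □

### 3.4. Behavior when $\rho_k$ may decrease

**Lemma 3.5.** *If $k$ is admissible for Algorithm 2.2, then*

$$
z_{k+1}=z_k-\nabla F(z_k),
$$

*and the first $k$ iterations use at most $2k$ trial steps. If, in addition, all indices are admissible, all weights are at most $1/3$, and $g_k\to0$ R-linearly, then $P(x_k)\to0$ R-linearly.*

*Proof.* Inductively $|P(x_k)|\le1$ by (2.3), so the trial steps are Newton steps. When $\rho=1$ we have $C_k\ge\phi(x_k;1)$, and (3.8) shows that the step is accepted. There are no more halvings than earlier doublings. This proves the first statement.

For the second statement, let $\rho_k$ denote the value at the start of iteration $k$. By the last paragraph of the proof of Lemma 3.2, no halving occurs directly after a doubling. Any other halving requires $\rho\|g_k\|^2>2$, by (3.8). So iteration $k$ accepts its step with a parameter at least $\min\{\rho_k,\|g_k\|^{-2}\}$, and the proof of Lemma 3.3(1) still applies.

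Let $\|g_k\|\le b_k=b_0q^k$, where we may assume $2^{-1/2}\le q<1$. If $\rho_kb_k\le1$, then $\rho_{k+2}\ge2\rho_k$, so $\rho_{k+2}b_{k+2}\ge\rho_kb_k$. Otherwise $\rho_{k+2}\ge1/b_k$, so $\rho_{k+2}b_{k+2}\ge1/2$. Thus $\rho_kb_k$ is bounded away from zero. By (2.3), $|P(x_{k+1})|$ is at most a constant multiple of $b_k$. □

## 4. Lower bounds

In each example, $N$ and $N'$ are the first indices at which Algorithms 2.1 and 2.2, respectively, reach a stated target. We put $N=\infty$ if the target is never reached, which includes case (F). For weights at most $1/3$, and in particular for the monotone method, we also prove finite upper bounds on $N$.

### 4.1. One saddle point

**Theorem 4.1.** *Assume [As1]–[As3], with $n=1$, $F\in C^3$ and $F''(0)=-\gamma<0$. Fix $r\in(0,\varepsilon]$ such that $F''\le-\gamma/2$ on $[0,r]$. Let $z_0=\delta>0$, let the target be $z\ge r$, and put*

$$
\alpha=\frac1{3+6\log_2(1+\gamma)} .
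$$

*For small $\delta$, with constants that depend only on $F$, $r$ and $\bar Q$,*

$$
N\ge c\,\delta^{-\alpha},\qquad N'=\frac{\log(1/\delta)}{\log(1+\gamma)}+O(1).
$$

*If all weights are at most $1/3$, then $N\asymp\delta^{-\alpha}$.*

The choice $F=-\gamma z^2/2$, with $0<\gamma\le1/4$, gives the quadratic problem of minimizing $z^2/2-w$ on the parabola $w=(1+\gamma)z^2/2$.

*Proof.* On $(0,r]$, the function $-F'$ is increasing and lies between $\gamma z/2$ and $z/4$. By (3.5), $s_k=(1+O(\varepsilon))\beta_k|g_k|>0$ before the target is reached.

A Newton step multiplies $z_k$ by a factor $1+\gamma+O(z_k)$, which is at least $1+\gamma/2$. Along an initial sequence of Newton steps from points of $(0,r)$, the sum $\sum z_k$ is therefore bounded, and

$$
z_k\asymp\delta(1+\gamma)^k. \tag{4.1}
$$

With Lemma 3.5, this gives the formula for $N'$.

For Algorithm 2.1 we may assume that (F) does not occur before the target is reached. Let $j$ be the first index with $\rho_j|g_j|>1$ or $z_j\ge r$. All earlier steps are Newton steps, so $j$ is finite and (4.1) holds for $k\le j$. Lemma 3.3 gives $\rho_k\asymp2^{k/2}$ for $k\le j$. In particular, $j\to\infty$ as $\delta\to0$.

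From $\rho_{j-1}|g_{j-1}|\le1$ we get $z_j\le K/\rho_j$. For small $\delta$, therefore, $z_j<r/2$ and $\rho_j|g_j|>1$. Hence $\rho_jz_j\asymp1$, which gives

$$
\big(\sqrt2(1+\gamma)\big)^j\asymp\frac1\delta,\qquad\rho_j\asymp\delta^{-3\alpha}.
$$

Lemma 3.4 now gives $N\ge c\delta^{-\alpha}$.

Suppose that all weights are at most $1/3$, so that (F) is excluded. For $j\le k<N$, a doubling requires $\rho_k\le3/|g_k|\le3/|g_j|<3\rho_j$. Thus $\rho_k\le6\rho_j$ for all $k<N$, and (3.5) gives

$$
s_k\ge c\min\{z_k,(z_k/\rho_j)^{1/3}\}.
$$

At most $K(1+\rho_j^{1/3}u^{2/3})$ of these iterates lie in an interval $[u,2u]$. Summing over $u=\delta,2\delta,4\delta,\dots$ below $r$ gives $N\le K(\log(1/\delta)+\rho_j^{1/3})\le K\delta^{-\alpha}$. □

### 4.2. A chain of saddle points

Let $n\ge2$ and $r=\varepsilon/(4\sqrt n)$. With the conventions $\xi_0=\pi$ and $\xi_{n+1}=0$, define

$$
F(z)=r^2U(z/r),\qquad U(\xi)=\frac1{20}\sum_{i=1}^n(1-\cos\xi_i)\cos\xi_{i-1}. \tag{4.2}
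$$

Then

$$
\frac{\partial U}{\partial\xi_i}=-\frac{m_i\sin\xi_i}{20},\qquad m_i=1-\cos\xi_{i-1}-\cos\xi_{i+1}\in[-1,3].
$$

The Hessian is tridiagonal. Its diagonal entries are $-m_i\cos\xi_i/20$, and its off-diagonal entries are $-\sin\xi_i\sin\xi_{i+1}/20$. So [As1] holds.

The global minimizers of $U$ are the points congruent to $(\pi,\dots,\pi)$ modulo $2\pi$. Every other critical point is a strict saddle:

- If all $\sin\xi_i$ vanish, the first $i$ with $\cos\xi_i=1$ gives a negative diagonal entry.
- If $\sin\xi_i\ne0$, then $m_i=0$, so a neighboring coordinate also has nonzero sine. The corresponding $2\times2$ block is nonzero and has zero diagonal.

The iterates will pass the saddles $(\pi,\dots,\pi,0,\dots,0)$. At these points the Hessian eigenvalues belong to $\{-1/20,1/20,3/20\}$, for every $n$.

Put $I=[\pi-\frac12,\pi+\frac12]$, and write $\xi^k=z_k/r$.

**Theorem 4.2.** *Assume [As3], and let $F$ be given by (4.2). Let $\xi^0\in(0,10^{-4}]^n$ and $|w_0|\le1/2$, and let the target be $\xi\in I^n$. Put $\delta=\xi_1^0$ and $L=\max_i\log(1/\xi_i^0)$. Then*

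$$
N\ge c\,(\bar Qn^2)^{-1/3}\,\delta^{-(3/2)^n/300},\qquad N'\le K3^nL .
$$

*If all weights are at most $1/3$, then also $N\le\exp(K3^nL)$, and Algorithm 2.2 converges R-linearly to a global minimizer of (2.1).*

*Proof.* Parts i) and ii) apply to both algorithms, with $\beta_k=1$ and $\sigma_k=0$ for Algorithm 2.2. Define a clock by

$$
\vartheta_k=\beta_k/20\le0.1,\qquad\tau_k=\sum_{j<k}\vartheta_j .
$$

*i) One step.* As long as the iterates satisfy $\xi\in(0,4]^n$, their indices are admissible. Then (3.5) gives, for the next iterate $\xi^+$,

$$
\xi_i^+=\xi_i+\vartheta\big(m_i\sin\xi_i+O(\varepsilon)\xi_i\big).
$$

We use $\cos\frac12>0.877$, $\sin\frac12>0.479$, and $0.958\le(\sin u)/u\le1$ for $0<|u|\le\frac12$. Note also that $m_i>0.877$ whenever $\xi_{i-1}\in I$. These bounds give three facts.

**(A)** If $\xi_{i-1},\xi_i,\xi_{i+1}\le\frac12$, then $0<\xi_i^+\le e^{-0.7\vartheta}\xi_i$.

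**(B)** If $\xi_i,\xi_{i+1}\le\frac12$, then $e^{-1.4\vartheta}\le\xi_i^+/\xi_i\le e^{1.4\vartheta}$. If also $\xi_{i-1}\in I$, then $\xi_i^+/\xi_i\ge e^{0.7\vartheta}$.

**(C)** Let $\xi_{i-1}\in I$. If $\frac12\le\xi_i<\pi-\frac12$, then $0.4\vartheta\le\xi_i^+-\xi_i\le0.4$. If $\xi_i\in I$, then

$$
|\xi_i+\vartheta m_i\sin\xi_i-\pi|\le(1-0.8\vartheta)|\xi_i-\pi|, \tag{4.3}
$$

and hence $\xi_i^+\in I$.

*ii) The coordinates move in order.* Let $k_i$ be the first index at which $\xi_i>\frac12$, and put $T_i=\tau_{k_i}$ when this index exists.

By (A), all coordinates after the $i$th decrease up to index $k_i$. At that index they are at most $10^{-4}e^{-0.7T_i}$. By (B),

$$
T_1\ge\frac{\log(1/(2\delta))}{1.4}\ge0.6\log\frac1\delta,\qquad
T_{i+1}\ge T_i+\frac{0.7T_i+\log5000}{1.4}>\frac32T_i+6. \tag{4.4}
$$

Suppose that coordinates $1,\dots,i-1$ lie in $I$ at index $k_i$. By (C) they stay there, and coordinate $i$ enters $I$ before the clock exceeds $T_i+6$. By (4.4), this happens before index $k_{i+1}$.

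By induction, the coordinates enter $I$ in order and remain there. These statements hold up to the first exit from $(0,4]^n$, and they show that there is no such exit. So all generated indices are admissible.

Let $T_i'\le T_i+6$ be the clock value at which coordinate $i$ enters $I$, and put $T_0'=0$. For $k<k_{i+1}$ with $\tau_k\ge T_i'$, (B) gives

$$
\tfrac12\ge\xi_{i+1}^k\ge\exp\big(-L-1.4T_i'+0.7(\tau_k-T_i')\big).
$$

Thus $\tau_k\le3T_i'+L/0.7$. Induction on $i$ yields

$$
\tau_k\le K3^nL\quad\text{until the target is reached.} \tag{4.5}
$$

*iii) Upper bounds.* For Algorithm 2.2 we have $\tau_k=k/20$, so (4.5) bounds $N'$. After index $N'$, (4.3) shows that $\xi^k$ converges linearly to $(\pi,\dots,\pi)$. For weights at most $1/3$, Lemma 3.5 then gives R-linear convergence of $x_k$.

Algorithm 2.1 doubles $\rho$ only after Newton steps, so $\rho_k\le2^{20\tau_k}$. By (3.5) and (4.5), $\vartheta_k\ge\exp(-K3^nL)$ before the target is reached. If all weights are at most $1/3$, then (F) is excluded, and (4.5) gives $N\le\exp(K3^nL)$.

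*iv) Lower bound.* Assume $N<\infty$, and put $T=T_{n-1}$. We prove that

$$
N\ge c(\bar Qn^2)^{-1/3}e^{T/75}. \tag{4.6}
$$

Since $N\ge1$, we may assume $T\ge96$.

Consider the indices with $T\le\tau_k\le5T/4$. They precede $k_n$, by (4.4). For these indices (B) gives $\xi_n^k\le e^{-0.35T}$.

Let $v^k=(\xi_i^k-\pi)_{i<n}$. Since $(\pi,\dots,\pi,0)$ is a critical point of $U$,

$$
\|g_k\|\le\tfrac r4\big(\|v^k\|+\xi_n^k\big).
$$

Hence, by (3.5), $\|\sigma_kA_k\|/r=O(\varepsilon)\vartheta_k(\|v^k\|+\xi_n^k)$. Once coordinate $n-1$ has entered $I$, (4.3) gives

$$
\|v^{k+1}\|\le(1-0.7\vartheta_k)\|v^k\|+0.7\vartheta_ke^{-0.35T}.
$$

For $T+6\le\tau_k\le5T/4$, it follows that

$$
\|v^k\|\le e^{-0.35T}+\sqrt n\,e^{-0.7(\tau_k-T-6)} .
$$

Since $T\ge96$ and $r\sqrt n\le1$, we obtain

$$
\|g_k\|\le e^{-T/25}\qquad\text{whenever }\ 9T/8\le\tau_k\le5T/4 .
$$

The clock advances by at most $0.1$ per iteration, so this window contains at least $T+2$ consecutive indices. Let $j$ be the last of them.

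Suppose that $\rho_j\le e^{T/25}$. Then $\rho_k\|g_k\|\le1$ throughout the window, and Lemma 3.3(1) gives $\rho_j\ge2^{T/2}$, a contradiction. Therefore $\rho_j>e^{T/25}$.

Since $\xi_n^j\le\frac12$ and $\xi_n^N\in I$, we have $\|z_N-z_j\|\ge r$. Lemma 3.4 now gives (4.6). Finally, (4.4) gives $T\ge0.6\,(3/2)^{n-2}\log(1/\delta)$, so

$$
\frac T{75}\ge\frac{(3/2)^n}{300}\log\frac1\delta .
$$

This completes the proof. □

**Corollary 4.3.** *In Theorem 4.2, let $(\xi^0,w_0)$ be uniformly distributed on $(0,10^{-4}]^n\times[-\frac12,\frac12]$. Then $\mathbb E N'\le K3^n\log n$, whereas $\mathbb E N=\infty$ for every $n\ge15$. If all weights are at most $1/3$, then $N$ is nevertheless finite for every such start.*

*Proof.* The variable $L-\log10^4$ is the maximum of $n$ independent standard exponential variables, so $\mathbb EL=O(\log n)$. For $n\ge15$ we have $(3/2)^n\ge300$. Then $N$ is at least a positive multiple of $1/\delta$, which is not integrable. The last statement is part of Theorem 4.2. □

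## 5. Conclusions

On the problems (2.1), the penalty test of NTRAI treats a saddle point like a solution, and the algorithm keeps the large parameter that it acquires there. Under [As1]–[As3], a logarithmic escape time becomes polynomial, and a time exponential in the dimension becomes doubly exponential.

The theory of [1] therefore cannot be extended to a finite expected time for reaching a minimizer from a random start. This remains so for analytic problems with a regular constraint whose KKT points are all global minimizers or strict saddles. Our bounds are for exact arithmetic, and they do not concern the time needed to find an approximate KKT point.

The following questions remain open.

- Does Algorithm 2.2, with suitable safeguards, converge on general constrained problems? We analyzed it only on (2.1).
- Does every nondecreasing penalty rule that uses only first-order information, and gives linear convergence at minimizers, suffer a polynomial escape time?
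- What is the exact exponent for a saddle point with several constraints or with active bounds?
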